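\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\Samp}{\mathrm{Samp}}

\title{Perfect Sampling from Pairwise Comparisons by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fotakis, Kalavasis and Tzamos (NeurIPS 2022) showed how to obtain an exact sample from an unknown distribution on $n$ items by observing random comparisons between pairs of items of comparable mass. With probability $1-\delta$ their algorithm uses $O(n^2\log^2(n)\log(1/\delta)/\lambda)$ comparisons, where $\lambda$ is the Fiedler eigenvalue of the comparison graph. It learns the distribution, rescales a Markov chain, and runs Coupling from the Past. We give a short, self-contained proof of their theorem that involves neither learning nor Markov chains. Our algorithm takes a spanning tree, counts the wins in one batch of comparisons, and outputs each item with a probability given by an explicit formula in the counts. It is exact by an identity between multinomial probabilities and efficient by Jensen's inequality. The proof also removes the factor $\log^2(n)$. Separately, we show that a variant of the algorithm improves the original bound by a factor of $n$, which answers a question of the same authors.
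\end{abstract}

\section{Introduction}

Preference data often come as outcomes of contests between two alternatives. In the Bradley--Terry--Luce model \cite{BT52,Luce59}, the outcomes are governed by a probability distribution $\D$ on the alternatives, and $y$ beats $x$ with probability $\D(y)/(\D(x)+\D(y))$. Most work on this model is about estimating $\D$.

Fotakis, Kalavasis and Tzamos \cite{FKT22} studied the corresponding \emph{perfect sampling} problem, in which one must output a single alternative whose law is exactly $\D$. Drawing from an estimate of $\D$ does not suffice, because it leaves a small bias. Their main theorem says that perfect sampling can nevertheless be done efficiently. The purpose of this paper is to prove that theorem by elementary means.

\paragraph{Problem Formulation.} We use the model and terminology of \cite{FKT22}. Throughout, $n\ge2$.

\begin{definition}[Local Sampling Scheme]
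Let $\D$ be a distribution with support $[n]$ and let $\Q$ be a distribution on two-element subsets of $[n]$. Each call to the \emph{Local Sampling Scheme} (LSS) $\Samp(\Q;\D)$ independently draws a pair $\{x,y\}$ from $\Q$ and reveals it together with its winner, which is $y$ with probability $\D(y)/(\D(x)+\D(y))$.
\end{definition}

The algorithm knows neither $\D$ nor $\Q$, and it cannot choose the pairs. Let $G_\Q$ be the graph on $[n]$ whose edges are the pairs of positive probability, with weights $\Q(x,y)$. Let $\bm Q$ be its weighted Laplacian, and let $\lambda=\lambda(\bm Q)$ be the second smallest eigenvalue of $\bm Q$. The question is the following.
\begin{center}
\emph{How many calls to $\Samp(\Q;\D)$ suffice to produce one exact sample from $\D$?}
\end{center}

\paragraph{Conditions on the Scheme.} We make the same two assumptions as \cite{FKT22}.

\begin{assumption}[Connectivity]\label{as:conn}
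The graph $G_\Q$ is connected; equivalently, $\lambda>0$.
\end{assumption}

\begin{assumption}[Bounded Ratios]\label{as:ratio}
For some $\phi>1$, every edge $\{x,y\}$ of $G_\Q$ has $1/\phi\le \D(x)/\D(y)\le\phi$.
\end{assumption}

Only neighbors are constrained, so $\D$ may have several modes separated by items of exponentially small mass. The natural random walk, which moves from loser to winner, then mixes exponentially slowly. This is the obstacle that \cite{FKT22} overcame.

\paragraph{Contributions and Techniques.} Our main contribution is a new proof of the following result, stated formally as Theorem~\ref{thm:main}.

\begin{inftheorem}[Exact Sampling from LSS]
There is an algorithm whose output has law exactly $\D$ and which, with probability at least $1-\delta$, uses $O(\phi\, n^2\log(1/\delta)/\lambda)$ comparisons and time polynomial in that number.
\end{inftheorem}

For constant $\phi$ this contains the main theorem of \cite{FKT22} (Theorem~3 there). The algorithm is told neither $\lambda$ nor $\phi$. The whole proof is in Appendices~\ref{app:tree} and~\ref{app:main}, and its only outside ingredients are the inequalities of Jensen and Markov and the variational formula for $\lambda$. Table~\ref{tab:compare} compares it with the original.

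\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|p{7.4cm}|}
\hline
& \textbf{Samples} & \textbf{Ingredients}\\
\hline
\cite{FKT22} & $O(n^2\log^2(n)\log(1/\delta)/\lambda)$ & Maximum likelihood estimation, Hanson--Wright and matrix Chernoff bounds, spectral perturbation, mixing and coalescence times, Coupling from the Past\\
\hline
Theorem~\ref{thm:main} & $O(n^2\log(1/\delta)/\lambda)$ & A multinomial identity, the inequalities of Jensen and Markov, the Rayleigh quotient of a cut\\
\hline
\end{tabular}
\caption{The two proofs, for constant $\phi$.}
\label{tab:compare}
\end{table}

We add two further results, neither of which is used in that proof. Corollary~\ref{cor:sets} recovers the extension of \cite{FKT22} to comparisons among $k$ items. Theorem~\ref{thm:fast} lowers the sample complexity to $\widetilde O(n/\lambda)$, which gives a negative answer to their question of whether $\widetilde O(n^2/\lambda)$ is tight.

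\paragraph{Technical Overview.} Record each comparison as an arc from the loser to the winner. Fix a spanning tree $T$ of $G_\Q$, and let $T_x$ be $T$ with all edges directed toward $x$. The product of the probabilities of the arcs of $T_x$ is proportional to $\D(x)$. We could therefore draw $n-1$ comparisons and output $x$ if they happen to form $T_x$. This is exact, but it almost never succeeds.

A large batch of comparisons contains many copies of each $T_x$. Choosing one of all these copies uniformly and returning its root is biased in general, because the normalizer (the total number of copies) is correlated with the copy chosen. Our one new idea is to give each copy its own normalizer: \emph{delete the copy from the batch, add one occurrence of every arc, and count the copies in the result}. The added arcs make up for the deleted ones, so the probabilities sum to at most $1$. The normalizer depends only on the rest of the batch, which is independent of the copy, so there is no bias. Adding one to large counts changes them very little, so the procedure rarely fails.

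It remains to find a tree whose edges are not too rare. Growing it from the first usable comparisons that arrive turns out to be good enough.

\subsection{Related Work}

\paragraph{Sampling and Learning from Comparisons.} The closest work is \cite{FKT22}, which contains the only earlier proof of the theorem that we know. It combines the estimator of Shah et al.\ \cite{Shah16} with Coupling from the Past \cite{PW96}. A footnote in \cite{FKT22} treats a path on three items by, in effect, waiting until both edges point toward a common root. This is the slow sampler above for $n=3$.

\paragraph{Exact Sampling via Trees.} The link between rooted trees and stationary distributions is the Markov chain tree theorem \cite{AT89}, and it has long been used for exact sampling \cite{LW95,PW98}. Our Claim~\ref{cl:weights} is its easy special case for a chain on a tree. Crank and Fill \cite{CF02} sample exactly from passively observed chains by waiting until simultaneous transitions form a rooted tree. They do not analyze the running time. Our normalizer makes this kind of sampler efficient for comparisons.

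\paragraph{Bernoulli Factories.} Sampling proportionally to unknown probabilities by repeated trials is the Bernoulli race of \cite{DHKN17}, and races over tree monomials appear in \cite{NPS23}. General factories for rational functions are given in \cite{MP05,MLNW22}. In particular, Mossel and Peres \cite{MP05} use blocks of samples whose output probabilities share a common polynomial factor, and Algorithm~\ref{alg:tree} has this form. Recent work speeds up slow races for other targets by other methods: a linear factory corrects a batch estimate in \cite{PN26}, and Coupling from the Past samples powers of a distribution in \cite{Yan27}, which also discusses the bias of normalized batch counts.

\paragraph{Standard Tools.} Identity~\eqref{eq:shift} is a multinomial form of the size-bias identity behind the Chen--Stein method \cite{Chen75}. We grow our tree in the manner of Prim's algorithm, and the cut bound~\eqref{eq:cut} is classical \cite{AM85}.

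\subsection{Notation}

An \emph{arc} is an ordered pair $x\to y$ of distinct items. A sample in which $y$ beats $x$ is identified with this arc. Thus the samples are independent arcs with distribution $\bm p$, where
\begin{equation}\label{eq:p}
p_{x\to y}=\Q(x,y)\,\frac{\D(y)}{\D(x)+\D(y)}\ \ge\ \frac{\Q(x,y)}{1+\phi}
\end{equation}
by Assumption~\ref{as:ratio}. The \emph{count vector} of a batch of samples lists how often each arc occurs. We write $\one_A$ for the indicator vector of a set $A$, $\one$ for the all-ones vector, and $\perp$ for failure. The set of edges of $G_\Q$ with exactly one endpoint in $S\subseteq[n]$ is $\partial S$. Recall that
\begin{equation}\label{eq:rayleigh}
\lambda=\min_{\bm 0\ne\bm v\perp\one}\ \frac{\sum_{x<y}\Q(x,y)(v_x-v_y)^2}{\|\bm v\|_2^2},
\end{equation}
and note that $\lambda\le\operatorname{tr}\bm Q=2$. As in \cite{FKT22}, algorithms may flip coins whose biases they have computed. All such biases will be rational.

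\section{An Exact Sampling Algorithm using a Spanning Tree}\label{sec:tree}

Suppose first that a spanning tree $T$ of $G_\Q$ is given. Let $T_x$ be the set of $n-1$ arcs obtained by directing the edges of $T$ toward $x$. For a vector $\bm u$ indexed by arcs, define
\[
w_x(\bm u)=\prod_{a\in T_x}u_a,\qquad W(\bm u)=\sum_{x\in[n]}w_x(\bm u).
\]

\begin{algorithm}[ht]
\caption{Exact Sampling along a Spanning Tree}\label{alg:tree}
\begin{algorithmic}[1]
\Procedure{TreeSampler}{$T,m$}
\State Draw $m+n-1$ fresh samples and let $\bm C$ be their count vector
\State $r_x\gets \dfrac{w_x(\bm C)}{W(\bm C-\one_{T_x}+\one)}$ for each $x\in[n]$ \Comment{\emph{Set $r_x=0$ if $w_x(\bm C)=0$.}}
\State \Return $x$ with probability $r_x$, and $\perp$ with the remaining probability
\EndProcedure
\end{algorithmic}
\end{algorithm}

Since $\bm C-\one_{T_x}+\one\ge\bm C$ coordinatewise, each denominator is at least $W(\bm C)$. Hence $\sum_x r_x\le1$, and Algorithm~\ref{alg:tree} is well defined. The batch size that it needs is controlled by
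\[
R(T)=\sum_{e\in T}\frac1{\Q(e)}.
\]

\begin{theorem}[Exact Sampling along a Tree]\label{thm:tree}
Under Assumption~\ref{as:ratio}, for every spanning tree $T$ of $G_\Q$ and every integer $m\ge1$, there is a number $s\ge1-(1+\phi)R(T)/m$ such that Algorithm~\ref{alg:tree} returns each $x\in[n]$ with probability exactly $s\,\D(x)$.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. A poor tree or a small batch makes failure more likely, but never biases the output. For example, if $\Q$ is uniform on the edges of a path, then $R(T)=(n-1)^2$, so $O(\phi n^2)$ samples suffice in expectation. This covers the bimodal instance in Figure~1 of \cite{FKT22}.

\section{Completing the Exact Sampling Algorithm using a Random Tree}\label{sec:main}

Algorithm~\ref{alg:main} builds the tree from the samples themselves. It finds the right batch size by doubling.

\begin{algorithm}[ht]
\caption{Exact Sampling from an Unknown Local Sampling Scheme}\label{alg:main}
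\begin{algorithmic}[1]
\Procedure{Trial}{$m$}
\State $S\gets\{1\}$, $T\gets\emptyset$
\For{$i=1,\dots,m$}
\State Draw a sample and let $e$ be the pair that it compares
\If{$|e\cap S|=1$} $T\gets T\cup\{e\}$, $S\gets S\cup e$
\EndIf
\EndFor
\State \Return \Call{TreeSampler}{$T,m$} if $S=[n]$, and $\perp$ otherwise
\EndProcedure
\Statex
\Procedure{ExactSampler}{$\delta$}
\For{$m=n,2n,4n,\dots$}
\State Run \Call{Trial}{$m$} $\lceil\log_2(1/\delta)\rceil$ times; as soon as an item is returned, output it and halt
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact Sampling from LSS]\label{thm:main}
Let $\delta\in(0,1)$. Under Assumptions~\ref{as:conn} and~\ref{as:ratio}, Algorithm~\ref{alg:main}, given only $n$ and $\delta$, halts almost surely and its output has law exactly $\D$. With probability at least $1-\delta$, it draws at most
\[
N=\frac{48(1+\phi)\,n^2}{\lambda(\bm Q)}\,\lceil\log_2(1/\delta)\rceil
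\]
samples and runs in time polynomial in $N$. The expected number of samples is at most $2N$.
\end{theorem}

The reason is that an edge $e$ crossing the current cut joins the tree with probability proportional to $\Q(e)$, and then contributes $1/\Q(e)$ to $R(T)$. The two factors cancel in expectation, which leads to the following bound.

\begin{lemma}[A Single Trial]\label{lem:trial}
Under Assumptions~\ref{as:conn} and~\ref{as:ratio}, for every integer $m\ge1$ there is a number $s_m\ge1-(1+\phi)n^2/(\lambda m)$ such that $\textsc{Trial}(m)$ returns each $x\in[n]$ with probability exactly $s_m\D(x)$.
\end{lemma}

The lemma and the theorem are proved in Appendix~\ref{app:main}.

\paragraph{A Faster Variant.} With a tighter normalizer, the loss in Algorithm~\ref{alg:tree} accumulates along a single path of $T$ instead of over all its edges. Taking $T$ to be a shortest-path tree then gives the next result, proved in Appendix~\ref{app:fast}.

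\begin{theorem}[Faster Exact Sampling from LSS]\label{thm:fast}
Under the same assumptions, a variant of Algorithm~\ref{alg:main} has all the guarantees of Theorem~\ref{thm:main} with $N=O\big(\phi\,n\log^2(n)\,\lceil\log_2(1/\delta)\rceil/\lambda(\bm Q)\big)$.
\end{theorem}

\section{Conclusion}

Win counts along one spanning tree are enough for efficient perfect sampling from comparisons. We do not know the optimal sample complexity. In particular, do $\widetilde O(1/\lambda)$ samples always suffice for constant $\phi$? Our samplers ignore all outcomes off the tree, which is wasteful on dense graphs. An answer that is tight for each $\Q$ must involve a parameter other than $\lambda$, since on the uniform path $O(n^2)$ samples suffice while $1/\lambda=\Theta(n^3)$.

\appendix

\section{The Proof of Theorem~\ref{thm:tree} (Exact Sampling along a Tree)}\label{app:tree}

Let $\bm K$ be the count vector of a batch of $m$ samples, and put
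\[
c=\frac{(m+n-1)!}{m!},\qquad s=c\,W(\bm p)\,\E\left[\frac1{W(\bm K+\one)}\right].
\]
The first two claims show that $x$ is returned with probability $s\,\D(x)$. The third bounds $s$.

\begin{claim}[Tree Weights]\label{cl:weights}
For every $x$, we have $w_x(\bm p)=\D(x)\,W(\bm p)$.
\end{claim}
\begin{proof}
If $\{x,y\}\in T$, then $T_y$ is obtained from $T_x$ by replacing $y\to x$ with $x\to y$. So $w_y(\bm p)/w_x(\bm p)=p_{x\to y}/p_{y\to x}=\D(y)/\D(x)$. Since $T$ is connected, $w_x(\bm p)$ is a constant multiple of $\D(x)$. Summing over $x$ identifies the constant.
\end{proof}

\begin{claim}[Output Law]\label{cl:law}
Algorithm~\ref{alg:tree} returns $x$ with probability $c\,w_x(\bm p)\,\E[1/W(\bm K+\one)]$.
\end{claim}
\begin{proof}
We have $r_x=0$ unless $\bm C=\bm u+\one_{T_x}$ for a nonnegative integer vector $\bm u$, whose entries then sum to $m$. For each such $\bm u$,
\begin{equation}\label{eq:shift}
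\Pr[\bm C=\bm u+\one_{T_x}]\;w_x(\bm u+\one_{T_x})
=(m+n-1)!\;w_x(\bm p)\prod_a\frac{p_a^{u_a}}{u_a!}
=c\,w_x(\bm p)\Pr[\bm K=\bm u],
\end{equation}
because each factor $u_a+1$ of $w_x(\bm u+\one_{T_x})$ reduces the $(u_a+1)!$ in the multinomial probability to $u_a!$. When $\bm C=\bm u+\one_{T_x}$, the denominator of $r_x$ is $W(\bm u+\one)$. Divide~\eqref{eq:shift} by this number and sum over $\bm u$ to obtain $\E[r_x]$.
\end{proof}

\begin{claim}[Success Probability]
We have $s\ge1-\rho$, where $\rho=(1+\phi)R(T)/m$.
\end{claim}
\begin{proof}
For a set $A$ of arcs, $\prod_{a\in A}K_a$ counts the ways of choosing, for each $a\in A$, a sample equal to $a$. The chosen samples are distinct, so its mean is $m(m-1)\cdots(m-|A|+1)\prod_{a\in A}p_a\le\prod_{a\in A}(mp_a)$. Summing over $A\subseteq T_x$ and then using~\eqref{eq:p}, we get
\[
\E[w_x(\bm K+\one)]\le\prod_{a\in T_x}(mp_a+1)
=m^{n-1}w_x(\bm p)\prod_{a\in T_x}\Big(1+\frac1{mp_a}\Big)
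\le m^{n-1}w_x(\bm p)\,e^{\rho}.
\]
Since $m^{n-1}\le c$, summing over $x$ gives $\E[W(\bm K+\one)]\le c\,W(\bm p)\,e^\rho$. By Jensen's inequality,
\[
s\ge\frac{c\,W(\bm p)}{\E[W(\bm K+\one)]}\ge e^{-\rho}\ge1-\rho.\qedhere
\]
\end{proof}

\section{The Proof of Theorem~\ref{thm:main} (Exact Sampling from LSS)}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
For $\emptyset\ne S\subsetneq[n]$, taking $\bm v=\one_S-\frac{|S|}{n}\one$ in~\eqref{eq:rayleigh} gives
\begin{equation}\label{eq:cut}
\Q(\partial S)\ge\frac\lambda n\,|S|\,(n-|S|).
\end{equation}
For the analysis, let the loop in \textsc{Trial} run on its own stream of samples until $S=[n]$. Let $\tau$ be the number of samples this takes and let $T$ be the final tree. Given the current set $S$, the wait for the next edge has mean $1/\Q(\partial S)\le n/(\lambda(n-1))$. That edge equals $e\in\partial S$ with probability $\Q(e)/\Q(\partial S)$, so its expected contribution to $R(T)$ is
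\[
\sum_{e\in\partial S}\frac{\Q(e)}{\Q(\partial S)}\cdot\frac1{\Q(e)}
\le\frac{|S|(n-|S|)}{\Q(\partial S)}\le\frac n\lambda.
\]
There are $n-1$ edges, so $\E[\tau]\le n/\lambda$ and $\E[R(T)]\le n(n-1)/\lambda$.

The trial returns $\perp$ if $\tau>m$, and otherwise runs Algorithm~\ref{alg:tree} on $T$ with fresh samples. Apply Theorem~\ref{thm:tree} conditionally on $(\tau,T)$ and average. This shows that $x$ is returned with probability $s_m\D(x)$ for some $s_m$ independent of $x$. With Markov's inequality, it also gives
\[
1-s_m\le\Pr[\tau>m]+\frac{(1+\phi)\,\E[R(T)]}{m}
\le\frac{n+(1+\phi)n(n-1)}{\lambda m}\le\frac{(1+\phi)n^2}{\lambda m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\lceil\log_2(1/\delta)\rceil$ and $M=4(1+\phi)n^2/\lambda\ge n$. By Lemma~\ref{lem:trial}, a trial with $m\ge M$ fails with probability at most $1/4$. Let $m_0<2M$ be the first such value among $n,2n,4n,\dots$. The trials are independent, so the value $2^jm_0$ is reached with probability at most $4^{-jL}$. In particular, the algorithm halts almost surely. Each trial, conditioned on being the first to succeed, returns an item with law $\D$. Hence the output has law $\D$.

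A trial draws at most $3m$ samples, so the trials with $m\le m_0$ together draw at most $6Lm_0\le12LM=N$. Further trials occur with probability at most $4^{-L}\le\delta$, and they add at most $\sum_{j\ge1}4^{-j}\cdot3L\,2^jm_0\le N$ to the expected number of samples. Finally, besides reading its samples, a trial performs $O(n^3)$ operations on rationals of bit length polynomial in $n$ and $\log m$. So its running time is polynomial in $m$.
\end{proof}

\section{Local Sampling Schemes on Larger Sets}

Now let $\Q$ be a distribution on $k$-element sets. A sample consists of $S\sim\Q$ and a winner $y\in S$, chosen with probability $\D(y)/\D(S)$. As in \cite{FKT22}, the graph $G_\Q$ and its Laplacian $\bm Q$ have edge weights $\sum_{S\supseteq\{x,y\}}\Q(S)$, and the two assumptions refer to this graph. We reduce to pairs by a form of rank breaking \cite{ACPX13}.

\begin{corollary}[Exact Sampling from $k$-Set LSS]\label{cor:sets}
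For every $2\le k\le n$, under Assumptions~\ref{as:conn} and~\ref{as:ratio}, the guarantees of Theorem~\ref{thm:main} can be achieved with $N=O\big(\phi^2k^2n^2\lceil\log_2(1/\delta)\rceil/\lambda(\bm Q)\big)$.
\end{corollary}
\begin{proof}
Given $(S,y)$, choose $x$ uniformly from $S\setminus\{y\}$ and report that $y$ beat $x$. The arc $x\to y$ is reported with probability $\frac{\D(y)}{k-1}\sum_{S\supseteq\{x,y\}}\Q(S)/\D(S)$. The reports therefore form the pairwise scheme $\Samp(\Q';\D)$ with
\[
\Q'(x,y)=\frac1{k-1}\sum_{S\supseteq\{x,y\}}\Q(S)\,\frac{\D(x)+\D(y)}{\D(S)}
\ge\frac{2}{\phi k(k-1)}\sum_{S\supseteq\{x,y\}}\Q(S),
\]
where we used $\D(S)\le k\phi\min\{\D(x),\D(y)\}$ for $\Q(S)>0$. The graph $G_{\Q'}$ has the same edges as $G_\Q$, and~\eqref{eq:rayleigh} gives $\lambda(\bm Q')\ge2\lambda(\bm Q)/(\phi k(k-1))$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{The Proof of Theorem~\ref{thm:fast} (Faster Exact Sampling from LSS)}\label{app:fast}

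We return to pairs and make two changes to $\textsc{Trial}(m)$.
\begin{enumerate}
\item Among the first $m$ samples, let $Z_e$ be the number that compare the pair $e$. Give each pair with $Z_e>0$ the length $1/Z_e$, and let $T$ be a shortest-path tree from item $1$. Return $\perp$ if these pairs do not connect $[n]$.
\item In Algorithm~\ref{alg:tree}, use the denominator $g(\bm C-\one_{T_x})$, where $g(\bm u)=\max_y W(\bm u+\one_{T_y})$.
\end{enumerate}
Taking $y=x$ shows that the new denominator is at least $W(\bm C)$, so again $\sum_xr_x\le1$. Dividing~\eqref{eq:shift} by $g(\bm u)\ge1$ and summing shows that, given $T$, the item $x$ is returned with probability $c\,w_x(\bm p)\,\E[1/g(\bm K)]$. By Claim~\ref{cl:weights} this is proportional to $\D(x)$. Put
\[
\theta=\frac{\lambda}{2n},\qquad t=300(1+\phi)\ln n,\qquad M=\frac{4t\ln n}{\theta}\ge n.
\]
We show below that a trial with $m\ge M$ fails with probability at most $1/4$. The proof of Theorem~\ref{thm:main} then applies with this $M$ and gives $N=12LM$, as required. Call a pair $e$ \emph{heavy} if $\Q(e)\ge\theta$. The first step is a ball-growing argument in the style of \cite{LR99}.

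\begin{claim}[Short Paths]\label{cl:paths}
Every item is joined to item $1$ by a path of heavy pairs with $\sum_e1/\Q(e)\le2\ln(n)/\theta$.
\end{claim}
\begin{proof}
Let $q(e)=\Q(e)$ for heavy $e$, and $q(e)=0$ otherwise. The other pairs crossing a cut have total mass at most $\theta|S|(n-|S|)$, so~\eqref{eq:cut} gives $q(\partial S)\ge\theta|S|(n-|S|)$. In particular, the heavy pairs connect $[n]$. Give them lengths $1/q(e)$, and relabel the items so that their distances from item $1$ are $0=d_1\le\dots\le d_n$. Then $q(i,j)(d_j-d_i)\le1$ for $i<j$. For $i\le\ell<j$ we have $\frac{n}{\ell(n-\ell)}=\frac1\ell+\frac1{n-\ell}\le\frac1i+\frac1{n-j+1}$. Applying the cut bound to the sets $[\ell]$ and exchanging sums,
\[
\theta d_n\le\sum_{\ell=1}^{n-1}\frac{d_{\ell+1}-d_\ell}{\ell(n-\ell)}\sum_{i\le\ell<j}q(i,j)
\le\frac1n\sum_{i<j}\Big(\frac1i+\frac1{n-j+1}\Big)
=\frac2n\sum_{i=1}^n\frac{n-i}{i}\le2\ln n.\qedhere
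\]
\end{proof}

\begin{claim}[A Single Modified Trial]
If $m\ge M$, the modified trial fails with probability at most $1/4$.
\end{claim}
\begin{proof}
We use two Chernoff bounds \cite[Theorems 4.4 and 4.5]{MU05}: a binomial variable $X$ of mean $\mu$ satisfies $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge z]\le2^{-z}$ for $z\ge6\mu$. Note that $m\theta\ge2t$. So, except with probability $\binom n2(e^{-t/4}+2^{-t})\le1/16$,
\[
Z_e\ge m\Q(e)/2\ \text{ for all heavy } e,\qquad Z_e<\max\{t,6m\Q(e)\}\ \text{ for all } e.
\]
Fix a first batch with these two properties. By the first and Claim~\ref{cl:paths}, every item is within distance $4\ln(n)/(m\theta)\le1/t$ of item $1$ under the lengths $1/Z_e$. Thus $T$ exists, each of its paths has length at most $2/t$, and each of its edges has $Z_e\ge t$. The second property then gives $m\Q(e)\ge Z_e/6$ for $e\in T$.

By~\eqref{eq:p}, both arcs $a$ on an edge $e\in T$ have $\E[C_a]\ge Z_e/(6(1+\phi))\ge50\ln n$. So, except with probability $2n\cdot n^{-6}\le1/16$, all these arcs have $C_a\ge Z_e/(12(1+\phi))$. Suppose that they do. For any $x$ and $y$, the set $P=T_y\setminus T_x$ is the directed path from $x$ to $y$ in $T$, so $\sum_{a\in P}1/C_a\le24(1+\phi)/t\le1/8$. As $W$ is multilinear with nonnegative coefficients,
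\[
W(\bm C-\one_{T_x}+\one_{T_y})\le W(\bm C+\one_P)\le W(\bm C)\prod_{a\in P}\Big(1+\frac1{C_a}\Big)\le e^{1/8}\,W(\bm C).
\]
Hence $\sum_xr_x\ge e^{-1/8}\ge7/8$. The total failure probability is at most $\frac1{16}+\frac1{16}+\frac18=\frac14$.
\end{proof}

\end{document}
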